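# Box-Constrained Isotropic Total Variation Denoising in $\tilde O(N\varepsilon^{-1/4})$ Operations, with an Application to Deblurring

Claude

*Autonomous unpublished manuscript*

**Abstract**

The fast gradient projection method of Beck and Teboulle solves the dual of the total variation (TV) denoising problem at the rate $O(1/k^2)$. We show that this rate can be squared, up to logarithmic factors, when $k$ measures arithmetic work per pixel. For an image with $N$ pixels, isotropic TV with weight $\lambda$, and box constraints, we give a randomized algorithm that reaches objective error $\varepsilon$ per pixel in $\tilde O(N+N(\lambda^2/\varepsilon)^{1/4})$ real arithmetic operations. The bound follows from a general theorem on a smooth convex function plus Euclidean norms of bounded groups of differences: the work grows with the square root of a condition number in which the nonsmooth part is measured in an $\ell_1$ sense. For deblurring with a normalized nonnegative blur, bounded data and intensities in $[0,1]$, the same theorem gives $\tilde O(\varepsilon^{-1/2})$ applications of the blur and $\tilde O(N\varepsilon^{-1/2})$ further operations, with only polylogarithmic dependence on $\lambda$. The algorithm is a reweighted splitting method in which each term is updated at its own frequency.

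## 1 Introduction

We study the arithmetic complexity of image restoration with the total variation model of Rudin, Osher and Fatemi [19]. In the constrained form considered by Beck and Teboulle [3], the problem is

$$\min_{x\in C}\ \{F(x)\equiv\|\mathcal A(x)-b\|^2+2\lambda\,\mathrm{TV}(x)\}. \tag{1.1}$$

Here $b$ is an observed image with $N$ pixels, $\mathcal A$ is a linear blur, $\lambda>0$, and $C$ is a box. Denoising is the case where $\mathcal A$ is the identity. We say that $x\in C$ has *accuracy $\varepsilon$* if $F(x)-F_*\le\varepsilon N$, where $F_*$ is the optimal value. Since $N$ is large, the methods of interest have cost nearly proportional to $N$. The question is how this cost depends on $\varepsilon$ and $\lambda$.

For denoising, the fast gradient projection method (FGP) of [3] accelerates Chambolle's dual approach [4]. After $k$ iterations its dual error is $O(\lambda^2N/k^2)$, and accelerated primal-dual methods give the same order for $F$ [5]. The resulting cost is $O(N(\lambda^2/\varepsilon)^{1/2})$. Interior point methods [10] and the method of Chin, Mądry, Miller and Peng [7] have bounds that are superlinear in $N$. Anisotropic TV reduces to network flows [11], for which almost linear time algorithms exist [6], but that reduction does not apply to isotropic TV.

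For deblurring, the $O(1/k^2)$ bound of [3] does not involve $\lambda$, but each iteration solves a denoising problem. The inner errors accumulate [20], and the experiments in [3] show that more inner iterations are needed as $\lambda$ grows. Lan and Ouyang [13] use $O(\varepsilon^{-1/2})$ gradients of the data term and $O(\lambda/\varepsilon)$ applications of the difference operator. Li and Wang [14] obtain a near-optimal total complexity through quadratic growth. Jacobs, Léger, Li and Osher [12] use a Laplacian preconditioner to make the iteration count of a primal-dual method independent of the grid.

**Contributions**

Our main result, Theorem 4.1, is that box-constrained isotropic denoising can be solved to accuracy $\varepsilon$, with high probability, in

$$\tilde O\big(N+N(\lambda^2/\varepsilon)^{1/4}\big)$$

operations. Up to logarithmic factors, the work of $k$ iterations of FGP therefore gives an error of $\lambda^2/k^4$ per pixel. Nothing is assumed about the image. To our knowledge, the best published exponent among methods of nearly linear cost is $1/2$, and no method with the locality of FGP can improve on it (Remark 4.1).

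This result follows from Theorem 3.1, which also applies to deblurring. For a normalized nonnegative blur, bounded data and $C=[0,1]^N$, we obtain the rate $1/k^2$ with all inner work counted, and $\lambda$ appears only in logarithmic factors (Theorem 5.1).

The method has three ingredients.

1. We smooth each norm so that one inequality controls both a weighted $\ell_2$ distance of the dual variables and a weighted $\ell_1$ distance of the image gradients (Lemmas A.1 and A.2). Reweighting by gradient magnitudes is classical [25]. It was used to recondition splitting methods in [18], and a barrier preconditioner for primal-dual methods was studied in [24].
2. Following Sherman [21, 22], we express the image through a congestion approximator. This turns the weighted variation into an $\ell_1$ norm of coefficients. We rebuild the approximator whenever the weights change.
3. We apply Douglas–Rachford splitting [8] with the hyperbolic mirror map of [9], which suits $\ell_1$ distances. Terms with large displacements then need short steps. We give each term its own clock, and show that the Lyapunov function also bounds the total number of updates.

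The third step avoids paying for the largest displacement at every pixel. Charging work to $\ell_1$ mass is familiar from local graph algorithms [1], and coordinate methods for flow problems appear in [23]. The smooth term is handled by accelerated averaging as in [2, 13].

These are complexity results. The logarithmic factors are large, and we report no numerical experiments.

**Outline of the paper**

Section 2 fixes the model. Section 3 presents the general algorithm and its complexity. Sections 4 and 5 treat denoising and deblurring. The general theorem is proved in the appendix.

**Notation.** The norm $\|\cdot\|$ is Euclidean, $1_S$ is the indicator vector of $S$, and $P_C$ is the projection onto $C$. An *operation* is an exact real arithmetic operation, comparison, square root, exponential or logarithm. The letter $c$ without a subscript denotes an absolute constant. The symbol $\tilde O$ hides a fixed power of the logarithm specified in each theorem.

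## 2 The Constrained Total Variation Model

We identify $m\times n$ images with vectors in $\mathbb R^N$, $N=mn$. Let

$$D_{ij}x=(x_{i,j}-x_{i+1,j},\ x_{i,j}-x_{i,j+1}),$$

where a component is omitted if it refers to a pixel outside the image. The isotropic total variation is $\mathrm{TV}(x)=\sum_{i,j}\|D_{ij}x\|$. The feasible set is $C=\{x:l\le x_{ij}\le u\}$, with $-\infty\le l<u\le\infty$.

We use three elementary inequalities:

$$\mathrm{TV}(x)\le\sqrt{8N}\,\|x\|,\qquad \mathrm{TV}(x)\le4\|x\|_1,\qquad \mathrm{TV}(P_Cx)\le\mathrm{TV}(x). \tag{2.1}$$

The first two hold because each pixel occurs in at most four differences. The third holds because clipping does not increase the magnitude of any difference.

## 3 An Asynchronous Splitting Algorithm

### 3.1 The General Problem

Consider

$$\min_{x\in\mathbb R^N}\Big\{F(x)\equiv f(x)+\sum_{i=1}^M\|K_ix-c_i\|\Big\} \tag{3.1}$$

under the following assumptions.

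- The function $f$ is convex, and its gradient is $L$-Lipschitz on $\mathbb R^N$, with $L>0$.
- Each $K_i$ equals $\lambda_iD_i$, with $0<\lambda_i\le\lambda_{\max}$. The vector $D_ix$ has between one and $s$ components, each of the form $x_j$ or $x_j-x_{j'}$ with $j\ne j'$. The integer $s$ is fixed.
- We know $\kappa\ge1$ and $\Delta>0$ such that, for some minimizer $x^*$ and all $x$,

$$L\|x-x^*\|^2+\sum_{i=1}^M\|K_i(x-x^*)\|\le\kappa\max\{\Delta,\ F(x)-F_*\}. \tag{3.2}$$

The number $\Delta$ is the target error, and $\kappa$ is a condition number at that error. We will verify (3.2) directly in each application. Gray-level images have $s=2$, volumes have $s=3$, and color images with coupled channels have $s=6$. Put $Q=M+N$.

### 3.2 Preliminaries: Representing an Image by Cuts

In a graph with edge capacities, $\mathrm{cut}(S)$ is the total capacity of the edges leaving $S$. We use the following result of Räcke, Shah and Täubig [17], with the running time due to Peng [16]. Another construction is given in [15].

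**Proposition 3.1** ([16, 17]). *There are a bound $\gamma_0=O(\log^c q)$ and a randomized algorithm with the following properties. Given a connected undirected graph with at most $q$ edges and integer capacities in $[1,q^2]$, it returns in time $O(q\gamma_0)$ a family of vertex sets, with no vertex in more than $\gamma_0$ of them. With probability at least $1/2$, every demand vector $d$ with zero sum and $|\langle d,1_S\rangle|\le\mathrm{cut}(S)$ for all sets $S$ in the family can be routed with congestion at most $\gamma_0$.*

We need the dual statement, for arbitrary capacities. Consider a connected multigraph on $\{0,1,\dots,N\}$ with at most $q$ edges and positive capacities. For $x\in\mathbb R^N$, put $x_0=0$ and

$$V(x)=\sum_{\text{edges }jj'}\mathrm{cap}(jj')\,|x_j-x_{j'}|.$$

Let $W\ge2$ bound the ratio of the total capacity to the minimum cut.

**Lemma 3.1.** *Let $\delta\in(0,1)$. For a bound $\gamma=O(\log^c(qW/\delta))$, one can compute in time $O(q\gamma)$ a family $\mathcal S$ of nonempty subsets of $\{1,\dots,N\}$ that contains all singletons and has no vertex in more than $\gamma$ sets. With probability at least $1-\delta$, every $x\in\mathbb R^N$ has a representation*

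$$x=\sum_{S\in\mathcal S}y_S1_S,\qquad \sum_{S\in\mathcal S}\mathrm{cut}(S)|y_S|\le\gamma V(x). \tag{3.3}$$

**Proof.** Let $\tau$ range over the total capacity times $2^{-k}$, $0\le k\le\lceil\log_2W\rceil$. For each $\tau$, contract the edges of capacity greater than $\tau$, round the other capacities up to multiples of $\tau/q$, and merge parallel edges. Denote cuts in this graph by $\mathrm{cut}_\tau$. After rescaling, Proposition 3.1 applies. Repeat it $O(\log(W/\delta))$ times for each $\tau$, so that with probability $1-\delta$ some run succeeds at every scale.

Collect all returned sets, undo the contractions, and complement the sets containing $0$. Complementing at most doubles the bound on the number of sets per vertex. Discard empty sets and add the singletons.

Let $U\subseteq\{1,\dots,N\}$ be nonempty, and choose $\tau$ with $\tau/2<\mathrm{cut}(U)\le\tau$. No contracted edge leaves $U$, and $\mathrm{cut}_\tau(U)\le3\,\mathrm{cut}(U)$. For a successful family at this scale, linear programming duality gives

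$$\begin{aligned}
&\min\Big\{\sum_S\mathrm{cut}_\tau(S)|y_S| : 1_U-\sum_Sy_S1_S\text{ is constant}\Big\}\\
&\quad=\max\big\{\langle d,1_U\rangle:\ \textstyle\sum_jd_j=0,\ |\langle d,1_S\rangle|\le\mathrm{cut}_\tau(S)\text{ for all }S\big\}\le\gamma_0\,\mathrm{cut}_\tau(U).
\end{aligned}$$

Evaluation at vertex $0$ shows that the constant is zero. Since $\mathrm{cut}(S)\le\mathrm{cut}_\tau(S)$ for these sets, (3.3) holds for $x=1_U$ when $\gamma\ge3\gamma_0$. For general $x$, write

$$x=\int_0^\infty\big(1_{\{x>t\}}-1_{\{x<-t\}}\big)\,dt.$$

The cuts of these level sets integrate to $V(x)$. □

### 3.3 One Phase of the Method

A phase receives a point $x^0$, a smoothing parameter $\mu>0$, and weights $\eta_i^0\ge\mu$ for $i\le M$. Set

$$\alpha=\kappa^{-1/2},\qquad B=\kappa\mu,\qquad\beta=\sqrt{LB}.$$

**Cells.** The indices $i\le M$ are called *norm cells*. For each coordinate $j$ we add a *pixel cell* $i=M+j$, with $K_ix=\beta x_j$, $\lambda_i=\beta$ and $c_i=0$. For all cells let $g_i^0=K_ix^0-c_i$, and set

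$$p_i^0=g_i^0/\eta_i^0,\quad Z_i=\max\{1,B/\eta_i^0\}\quad(i\le M),\qquad p_{M+j}^0=\partial_jf(x^0)/\beta,\quad Z_{M+j}=1.$$

Thus $1\le Z_i\le\kappa$. Each component of $K_ix$ defines an edge of capacity $Z_i\lambda_i$, where a component involving one coordinate is joined to vertex $0$. Apply Lemma 3.1 to this graph, and put

$$k_{iS}=K_i1_S,\qquad\mathcal S_i=\{S\in\mathcal S:k_{iS}\ne0\},\qquad h=2s\gamma.$$

Then $1\le|\mathcal S_i|\le h$. The phase runs over the time interval $[0,T]$, where

$$\Lambda=34h\ln(1+272hQ)+64h,\qquad J=\lceil\Lambda\sqrt\kappa\rceil,\qquad T=15J. \tag{3.4}$$

**Evolution between updates.** Cell $i$ stores vectors $g_i$, $p_i$ and $u_i=(u_{iS})_{S\in\mathcal S_i}$, which change only when the cell is updated. They determine scalars $y_S$ and residuals $r_i=(r_{iS})_{S\in\mathcal S_i}$ through

$$r_{iS}=y_Sk_{iS}-u_{iS},\qquad\sum_{i:\,S\in\mathcal S_i}\langle k_{iS},\,p_i+\alpha Z_ir_{iS}\rangle=0. \tag{3.5}$$

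For each $S$ this is one linear equation in $y_S$, with a positive coefficient. Let $\theta_i(t)=\int_0^tr_i$ and $\omega(\theta)=\cosh\|\theta\|-1$.

**Updating a cell.** An update at time $t$ sets $a_i=\nabla\omega(\theta_i(t))$ and solves

$$u_{iS}+\frac{p_i-p_i^0}{\alpha Z_i}=a_{iS}\quad(S\in\mathcal S_i),\qquad g_i=g_i^0+B\sum_{S\in\mathcal S_i}u_{iS}, \tag{3.6}$$

together with the law of the cell. For a norm cell the law is

$$p_i=\frac{g_i}{\|g_i\|+\mu}. \tag{3.7}$$

For a pixel cell $i=M+j$ we write $\hat x_j=g_i/\beta$. Its law during $[k-1,k)$ is

$$\beta p_i=\partial_jf(\tilde x_k)+\alpha L(\hat x_j-z_{k-1,j}), \tag{3.8}$$

where $\tilde x_k$ and $z_{k-1}$ are defined below.

Eliminating $u_i$ from (3.6) gives

$$g_i+\tau_ip_i=g_i^0+\tau_ip_i^0+B\sum_Sa_{iS},\qquad\tau_i=\frac{B|\mathcal S_i|}{\alpha Z_i}.$$

With (3.8) this equation is linear. With (3.7), $g_i$ is a nonnegative multiple of the right-hand side, and its length solves a quadratic equation. In both cases the solution is unique and depends continuously on $a_i$.

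**The clocks.** If cell $i$ was last updated at time $t'$, it is updated again as soon as

$$(t-t')\big(3\cosh\|\theta_i(t')\|+2\|u_i\|\big)=1\quad\text{or}\quad2h\|k_{iS}\|\int_{t'}^t|y_S|=1\ \text{ for some }S\in\mathcal S_i. \tag{3.9}$$

Since $\theta$ is continuous, simultaneous updates can be made in any order.

> **Phase$(x^0,\eta^0,\mu)$**
>
> **Step 0.** Construct the cells and $\mathcal S$. Take $x_0=z_0=x^0$.
>
> **Step $k$** $(k=1,\dots,T)$. Compute $\nabla f$ at
> $$\tilde x_k=\frac{(J+k-1)x_{k-1}+z_{k-1}}{J+k}.$$
> Update every cell at time $k-1$, and follow (3.9) during $(k-1,k)$. Set
> $$z_k=\int_{k-1}^k\hat x,\qquad x_k=\frac{(J+k-1)x_{k-1}+z_k}{J+k}.$$
>
> **Output.**
> $$x^+=x^0+\frac B{16J}\sum_S\Big(\int_0^Ty_S\Big)1_S,\qquad\eta_i^+=\frac1{16J}\Big(J\eta_i^0+\int_0^T(\|g_i\|+\mu)\Big).$$

All integrands are piecewise constant, so the phase is computed exactly by passing from one update to the next.

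### 3.4 Asynchronous Reweighted Splitting: ARS

> **Algorithm ARS**
>
> **Input:** $L,\kappa,\Delta$, a point $x$, and $\Delta_0\ge\max\{\Delta,F(x)-F_*\}$.
>
> **Step 0.** Take $\mu=\kappa\Delta_0/Q$ and $\eta_i=\|K_ix-c_i\|+\mu$ for $i\le M$.
>
> **General step.** While $16\mu Q>\Delta$, replace $(x,\eta)$ by Phase$(x,\eta,\mu)$ and then halve $\mu$.
>
> **Output:** $x$.

**Theorem 3.1.** *Under the assumptions of Section 3.1, let $\delta\in(0,1)$ and*

$$\ell=\log\Big(2+Q+\kappa+\frac{\Delta_0}\Delta+\frac{\lambda_{\max}^2}{L\Delta}+\frac1\delta\Big).$$

*ARS can be implemented so that, with probability at least $1-\delta$, it returns $x$ with $F(x)-F_*\le\Delta$ after $O(\sqrt\kappa\,\ell^c)$ evaluations of $\nabla f$ and $O(Q\sqrt\kappa\,\ell^c)$ further operations. The implied constants depend only on $s$.*

The proof is in the appendix. Randomness is used only in Lemma 3.1.

## 4 Total Variation Denoising

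**Theorem 4.1.** *Consider (1.1) with $\mathcal A$ the identity, any image $b$, and any box $C$ as in Section 2. Let $\varepsilon>0$, $\delta\in(0,1)$ and $\ell=\log(2+N+\lambda^2/\varepsilon+1/\delta)$. With probability at least $1-\delta$, a point of accuracy $\varepsilon$ can be computed in*

$$O\Big(N\big(1+(\lambda^2/\varepsilon)^{1/4}\big)\ell^c\Big)$$

*operations. If a number $\bar F\ge F_*$ is known, $(\lambda^2/\varepsilon)^{1/4}$ can be replaced by its minimum with $(\bar F/(\varepsilon N))^{1/2}$.*

**Proof.** We first remove the constraint. Let $\bar b=P_Cb$ and $\nu_j=\min\{|b_j-\bar b_j|,4\lambda\}$, and define on $\mathbb R^N$

$$\tilde F(x)=\|x-\bar b\|^2+\|b-\bar b\|^2+2\sum_j\nu_j|x_j-\bar b_j|+2\lambda\mathrm{TV}(x).$$

For $x\in C$ we have $\tilde F(x)\le F(x)$, with equality if $x_j=\bar b_j$ whenever $\nu_j=4\lambda$.

Given any $x$, project it onto $C$ and then reset those coordinates to $\bar b_j$. Call the result $x'$. By the last two inequalities in (2.1), neither step increases $\tilde F$. Hence $F(x')=\tilde F(x')\le\tilde F(x)$. It follows that $\min\tilde F=F_*$, and it suffices to minimize $\tilde F$ to error $\Delta=\varepsilon N$.

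After zero terms are omitted, $\tilde F$ has the form (3.1), with $L=2$, $s=2$, $M\le2N$ and $\lambda_{\max}=8\lambda$. Let $x^*$ be its minimizer, and put $E=\max\{\Delta,\tilde F(x)-F_*\}$. Strong convexity gives $\|x-x^*\|^2\le E$. By (2.1),

$$\sum_i\|K_i(x-x^*)\|\le(2\sqrt8+8)\lambda\sqrt N\,\|x-x^*\|\le14\lambda\sqrt{NE}\le\frac{14\lambda}{\sqrt\varepsilon}E.$$

Thus (3.2) holds with $\kappa=2+14\lambda/\sqrt\varepsilon$. By the triangle inequality, the same sum is at most $\tilde F(x)+\tilde F(x^*)\le E+2\bar F$. So (3.2) also holds with $\kappa=3+2\bar F/\Delta$.

Finally,

$$\tilde F(x)\ge\tilde F(\bar b)+\|x-\bar b\|^2-2\lambda\sqrt{8N}\,\|x-\bar b\|\ge\tilde F(\bar b)-8\lambda^2N.$$

Apply Theorem 3.1 from $\bar b$, with $\Delta_0=\max\{\Delta,8\lambda^2N\}$ and the smaller available value of $\kappa$. □

By strong convexity, the output also satisfies $\|x-x^*\|^2\le\varepsilon N$.

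**Remark 4.1.** A sharper analysis of FGP could not give this result. Let $C=\mathbb R^N$ and $r\ge2$, and let $n$ be a multiple of $24r$. Take an image with identical rows, each consisting of plateaus of width $4r$ whose heights repeat the pattern $0,\lambda,0,\lambda,2\lambda,\lambda$.

Choose zero vertical dual variables, and horizontal ones that interpolate linearly between the signs of the jumps and vanish at the image border. They certify that the minimizer lowers the second plateau of each period by $\lambda/(2r)$ and leaves the fourth unchanged.

Now consider a translation-invariant rule that reads only data within distance $r$. It gives equal values on the middle halves of these two plateaus. There are $N/12$ such pairs of pixels, so

$$F(x)-F_*\ge\|x-x^*\|^2\ge\frac{\lambda^2N}{96r^2}.$$

This applies to $k$ iterations of FGP with $r=k+1$.

## 5 Total Variation Deblurring

Assume now that $d=u-l$ is finite. Write $f_0(x)=\|\mathcal A(x)-b\|^2$, and suppose that positive numbers

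$$L_0\ge2\|\mathcal A\|^2,\qquad\Gamma\ge\max_{x\in C}\|\nabla f_0(x)\|_\infty$$

are known. Let $\bar F$ be the value of $F$ at the constant image with entries $l$. None of these quantities depends on $\lambda$.

**Theorem 5.1.** *Let $\varepsilon>0$, $\delta\in(0,1)$ and*

$$\kappa=9+\frac{4L_0d^2+\Gamma d+2\bar F/N}{\varepsilon}. \tag{5.1}$$

*With probability at least $1-\delta$, a point of accuracy $\varepsilon$ for (1.1) can be computed with $O(\sqrt\kappa\,\ell^c)$ applications of $\mathcal A$ and $\mathcal A^T$ and $O(N\sqrt\kappa\,\ell^c)$ further operations, where*

$$\ell=\log\Big(2+N+\kappa+\frac{\bar F}{\varepsilon N}+\frac{(\lambda+\Gamma)^2}{L_0\varepsilon}+\frac1\delta\Big).$$

*If $\mathcal A^T\mathcal A\succeq\sigma I$ for a known $\sigma>0$, the same holds with*

$$\kappa=\frac{2L_0}\sigma+\frac{6\lambda+\Gamma}{\sqrt{\sigma\varepsilon}}. \tag{5.2}$$

**Proof.** Define

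$$\tilde F(x)=f_0(x)+\frac{L_0}2\|x-P_Cx\|^2+\Gamma\|x-P_Cx\|_1+2\lambda\mathrm{TV}(x).$$

Since $2\|x-P_Cx\|_1=\sum_j(|x_j-l|+|x_j-u|-d)$, this has the form (3.1) with $L=2L_0$ and $M\le3N$. It agrees with $F$ on $C$. Convexity of $f_0$ and (2.1) give

$$F(P_Cx)+\frac{L_0}2\|x-P_Cx\|^2\le\tilde F(x). \tag{5.3}$$

Hence any solution $x^*$ of (1.1) minimizes $\tilde F$. It suffices to minimize $\tilde F$ to error $\Delta=\varepsilon N$ and project.

Put $E=\max\{\Delta,\tilde F(x)-F_*\}$. By (5.3),

$$L\|x-x^*\|^2\le4L_0\big(\|x-P_Cx\|^2+Nd^2\big)\le8E+4L_0Nd^2.$$

Also,

$$\sum_i\|K_i(x-x^*)\|=2\lambda\mathrm{TV}(x-x^*)+\Gamma\|x-x^*\|_1\le\tilde F(x)+F_*+\Gamma Nd\le E+2\bar F+\Gamma Nd.$$

This proves (3.2) with (5.1).

If $\mathcal A^T\mathcal A\succeq\sigma I$, then $\sigma\|x-x^*\|^2\le E$, and the last sum is at most $(6\lambda+\Gamma)\sqrt{NE/\sigma}$. This proves (3.2) with (5.2).

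In either case, apply Theorem 3.1 from the constant image, with $\Delta_0=\max\{\Delta,\bar F\}$. □

For example, suppose that $\mathcal A$ has nonnegative entries with row and column sums at most one, $C=[0,1]^N$, and $\|b\|_\infty\le2$. Then $L_0=2$ and $\Gamma=6$ are admissible and $\bar F\le4N$. Formula (5.1) gives $\kappa\le9+22/\varepsilon$ for every $\lambda$. For a uniformly invertible blur, (5.2) recovers the exponent $1/4$ of denoising.

## 6 Summary

Box-constrained isotropic TV denoising can be solved with a cost that is nearly linear in the number of pixels and grows as $\varepsilon^{-1/4}$, up to logarithmic factors. The same algorithm handles deblurring on a bounded box at the rate $1/k^2$ in total work, with polylogarithmic dependence on $\lambda$. Both results come from measuring gradient displacements in a reweighted $\ell_1$ norm and distributing the updates according to those displacements. We do not know whether the exponent $1/4$ is optimal, or whether the general cut construction can be replaced by a practical one for pixel grids.

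## A Appendix – Complexity of ARS

Fix the minimizer $x^*$ in (3.2), and let $g_i^*=K_ix^*-c_i$. Choose $p_i^*$, $i\le M$, with

$$\|p_i^*\|\le1,\qquad\langle p_i^*,g_i^*\rangle=\|g_i^*\|,\qquad\nabla f(x^*)+\sum_{i\le M}K_i^Tp_i^*=0.$$

Let $e(x)=f(x)-f(x^*)-\langle\nabla f(x^*),x-x^*\rangle$. This function is convex and nonnegative, and $\|\nabla e\|^2\le2Le$. The optimality conditions give

$$F(x)-F_*=e(x)+\sum_{i\le M}\big(\|K_ix-c_i\|-\langle p_i^*,K_ix-c_i\rangle\big). \tag{A.1}$$

For $\eta>0$ define

$$H_i(g,\eta)=\frac\eta2+\frac{\|g\|^2}{2\eta}-\langle p_i^*,g\rangle=\frac{\|g-\eta p_i^*\|^2}{2\eta}+\frac\eta2\big(1-\|p_i^*\|^2\big),$$

$$P_i(g,\eta)=H_i(g,\eta)+\frac{\mu\|g_i^*\|}\eta,\qquad\Phi_\mu(x,\eta)=e(x)+\sum_{i\le M}P_i(K_ix-c_i,\eta_i).$$

Each $P_i$ is nonnegative and jointly convex. By (A.1), $\Phi_\mu(x,\eta)\ge F(x)-F_*$.

**Lemma A.1.** *If $\eta=\|g\|+\mu$ and $p=g/\eta$, then $\langle p-p_i^*,g-g_i^*\rangle\ge P_i(g,\eta)-\mu$.*

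**Proof.** The left-hand side equals

$$\frac{\|g\|^2}\eta-\langle p_i^*,g\rangle+\|g_i^*\|-\langle p,g_i^*\rangle.$$

The first two terms equal $H_i(g,\eta)-(\eta^2-\|g\|^2)/(2\eta)$, which is at least $H_i(g,\eta)-\mu$. The last two are at least $(1-\|p\|)\|g_i^*\|=\mu\|g_i^*\|/\eta$. □

In Lemmas A.2–A.6 we consider one phase. We assume that (3.3) holds and that

$$\eta_i^0\ge\mu,\qquad\Phi_\mu(x^0,\eta^0)\le16\mu Q,\qquad\Delta\le16\mu Q. \tag{A.2}$$

Condition (3.2) then gives

$$L\|x^0-x^*\|^2+\sum_{i\le M}\|g_i^0-g_i^*\|\le16BQ. \tag{A.3}$$

For pixel cells put $g_{M+j}^*=\beta x_j^*$ and $p_{M+j}^*=\partial_jf(x^*)/\beta$. Then $\sum_iK_i^Tp_i^*=0$. Here and below, an unrestricted sum over $i$ includes all cells. We will use the relations

$$\alpha^2B=\mu,\qquad\Lambda\le\alpha J\le2\Lambda,\qquad\alpha B\Lambda\le J\mu,\qquad\Lambda\ge64h. \tag{A.4}$$

We begin by bounding the distance that the phase has to travel.

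**Lemma A.2.** *There is a representation $x^*-x^0=B\sum_Sy_S^*1_S$ such that $u_{iS}^*=y_S^*k_{iS}$ and $v_i^*=(p_i^*-p_i^0)/(\alpha Z_i)$ satisfy*

$$\sum_iZ_i\|u_i^*\|\le34hQ,\qquad\sum_iZ_i\|v_i^*\|^2\le32Q.$$

**Proof.** Write $H_i^0,P_i^0$ for the values at $(g_i^0,\eta_i^0)$. For a norm cell, $\eta_i^0\|p_i^0-p_i^*\|^2\le2H_i^0$ and $Z_i\ge B/\eta_i^0$. Therefore $Z_i\|v_i^*\|^2\le2H_i^0/\mu$. The pixel cells contribute $\|\nabla e(x^0)\|^2/(L\mu)\le2e(x^0)/\mu$. The second bound now follows from (A.2).

For a norm cell we also have

$$\|p_i^0\|\le1+\|p_i^0-p_i^*\|\le2+H_i^0/\mu.$$

Since $Z_i/B\le1/B+1/\eta_i^0$, this gives

$$\frac{Z_i}B\|g_i^*-g_i^0\|\le\frac{\|g_i^*-g_i^0\|}B+\frac{\|g_i^*\|}{\eta_i^0}+\|p_i^0\|\le\frac{\|g_i^*-g_i^0\|}B+2+\frac{P_i^0}\mu.$$

For a pixel cell the left-hand side is $\sqrt{L/B}\,|x_j^*-x_j^0|\le1+L|x_j^*-x_j^0|^2/B$. By (A.2) and (A.3), the sum over all cells is at most $34Q$. Thus $V(x^*-x^0)\le34\sqrt s\,BQ$.

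Apply (3.3) to $(x^*-x^0)/B$. Since $\sum_iZ_i\|k_{iS}\|\le\mathrm{cut}(S)$,

$$\sum_iZ_i\|u_i^*\|\le\sum_S\mathrm{cut}(S)|y_S^*|\le34\gamma\sqrt s\,Q\le34hQ.\qquad\square$$

Set $G_i=\langle p_i-p_i^*,g_i-g_i^*\rangle$ and $G=\sum_iG_i$. Let $a_{iS}^*=u_{iS}^*+v_i^*$. At any time, $a_i$ denotes the value computed at the last update of cell $i$.

**Lemma A.3.** *At every time $t\le T$ reached by the phase,*

$$\frac1{\alpha B}\int_0^tG+\frac12\sum_iZ_i\Big(\omega(\theta_i(t))+\int_0^t\|r_i\|^2\Big)\le\Lambda Q. \tag{A.5}$$

**Proof.** Put $v_i=(p_i-p_i^0)/(\alpha Z_i)$. For each $S$ we have $\sum_i\langle k_{iS},p_i^*\rangle=0$. Subtract this from (3.5), multiply by $(y_S-y_S^*)/\alpha$, and sum over $S$:

$$\sum_iZ_i\sum_{S\in\mathcal S_i}\langle v_i-v_i^*+r_{iS},\ u_{iS}-u_{iS}^*+r_{iS}\rangle=0.$$

By (3.6), $a_{iS}=u_{iS}+v_i$ and

$$G_i=\alpha BZ_i\sum_{S\in\mathcal S_i}\langle v_i-v_i^*,u_{iS}-u_{iS}^*\rangle. \tag{A.6}$$

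Consequently,

$$\frac G{\alpha B}+\sum_iZ_i\|r_i\|^2=\sum_iZ_i\langle r_i,a_i^*-a_i\rangle. \tag{A.7}$$

Let $t'$ be an update time of cell $i$, and let $t''\ge t'$ be no later than its next update. The clocks (3.9) ensure that

$$\int_{t'}^{t''}\|r_i\|\le(t''-t')\|u_i\|+\sum_{S\in\mathcal S_i}\|k_{iS}\|\int_{t'}^{t''}|y_S|\le1. \tag{A.8}$$

The Hessian of $\omega$ at $\theta$ has norm $\cosh\|\theta\|$. Within distance one of $\theta_i(t')$, this is at most $3\cosh\|\theta_i(t')\|$. Taylor's formula, the Cauchy–Schwarz inequality and (3.9) give

$$\begin{aligned}
\omega(\theta_i(t''))-\omega(\theta_i(t'))-\int_{t'}^{t''}\langle a_i,r_i\rangle
&\le\frac32\cosh\|\theta_i(t')\|\,(t''-t')\int_{t'}^{t''}\|r_i\|^2\\
&\le\frac12\int_{t'}^{t''}\|r_i\|^2.
\end{aligned}$$

Sum over the intervals between updates and insert the result into the integral of (A.7):

$$\frac1{\alpha B}\int_0^tG+\sum_iZ_i\Big(\omega(\theta_i(t))+\frac12\int_0^t\|r_i\|^2\Big)\le\sum_iZ_i\langle\theta_i(t),a_i^*\rangle.$$

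For $\xi\ge0$ we have

$$\xi\|\theta\|\le\tfrac14\omega(\theta)+\xi\ln(1+8\xi),\qquad\xi\|\theta\|\le\tfrac14\omega(\theta)+2\xi^2.$$

The first holds because $\xi\|\theta\|-\omega(\theta)/4$ is maximal at $\|\theta\|=\operatorname{arsinh}(4\xi)\le\ln(1+8\xi)$. The second follows from $\omega(\theta)\ge\|\theta\|^2/2$. Since $\|a_i^*\|\le\|u_i^*\|+\sqrt h\,\|v_i^*\|$, we obtain

$$\langle\theta,a_i^*\rangle\le\tfrac12\omega(\theta)+\|u_i^*\|\ln(1+8\|u_i^*\|)+2h\|v_i^*\|^2.$$

Lemma A.2 gives $\|u_i^*\|\le34hQ$, and shows that the last two terms, summed with weights $Z_i$, are at most $\Lambda Q$. □

Write $G=G'+G''$, where $G'$ is the sum over norm cells and $G''$ the sum over pixel cells. Define

$$R_k=(J+k)e(x_k)+\frac{\alpha L}2\|z_k-x^*\|^2.$$

By (A.2)–(A.4),

$$R_0\le Je(x^0)+J\mu Q\le17J\mu Q. \tag{A.9}$$

**Lemma A.4.** *The phase reaches time $T$ after finitely many updates. For $k=0,\dots,T$,*

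$$\int_0^kG''\ge R_k-R_0+\alpha L\sum_{k'=1}^k\int_{k'-1}^{k'}\|\hat x-z_{k'}\|^2, \tag{A.10}$$

*and for all $t\in[0,T]$,*

$$\sum_iZ_i\Big(\omega(\theta_i(t))+\int_0^t\|r_i\|^2\Big)\le130\Lambda Q. \tag{A.11}$$

**Proof.** During $[k-1,k)$, (3.8) gives $G''=\psi_k(\hat x)$, where

$$\psi_k(z)=\langle\nabla e(\tilde x_k)+\alpha L(z-z_{k-1}),\ z-x^*\rangle.$$

For arbitrary $z$, let $x=((J+k-1)x_{k-1}+z)/(J+k)$. Bound $e(x)$ by its quadratic upper model at $\tilde x_k$. The linear part of that model is at most $e(x_{k-1})$ at $x_{k-1}$ and at most zero at $x^*$. Hence

$$(J+k)e(x)\le(J+k-1)e(x_{k-1})+\langle\nabla e(\tilde x_k),z-x^*\rangle+\frac{L\|z-z_{k-1}\|^2}{2(J+k)}.$$

Using $\alpha(J+k)\ge1$ and

$$2\langle z-z_{k-1},z-x^*\rangle=\|z-z_{k-1}\|^2+\|z-x^*\|^2-\|z_{k-1}-x^*\|^2,$$

we find

$$\psi_k(z)\ge(J+k)e(x)+\frac{\alpha L}2\|z-x^*\|^2-R_{k-1}.$$

In particular, $\psi_k\ge-R_{k-1}$ everywhere, and $\psi_k(z_k)\ge R_k-R_{k-1}$. Since $z_k$ is the mean of $\hat x$,

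$$\int_{k-1}^k\psi_k(\hat x)=\psi_k(z_k)+\alpha L\int_{k-1}^k\|\hat x-z_k\|^2.$$

This proves (A.10) for completed steps. Applying $\psi_k\ge-R_{k-1}$ on an incomplete step then shows that $\int_0^tG''\ge-R_0$ at every time reached.

By Lemma A.1, $G'\ge-\mu Q$. Together with (A.9), this gives

$$\int_0^tG\ge-32J\mu Q\ge-64\alpha B\Lambda Q.$$

Now (A.11) follows from (A.5) at every time reached.

In particular, all $\theta_i$ remain bounded. Within each unit time interval, all $u_i$ and $y_S$ are therefore bounded. By (3.9), successive updates of a cell in that interval are separated by a positive minimum time. Updates cannot accumulate, so the phase reaches $T$. □

**Lemma A.5.** *The output satisfies $\eta_i^+\ge\mu$ and $\Phi_\mu(x^+,\eta^+)\le8\mu Q$.*

**Proof.** The first assertion holds because $\eta_i^+$ is an average of numbers that are at least $\mu$. For each cell put

$$\bar g_i=\frac1{16J}\Big(Jg_i^0+\int_0^Tg_i\Big).$$

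For pixel cells, $\bar g_{M+j}=\beta x_{T,j}$. Convexity of $P_i$, Lemma A.1, (A.9) and (A.10) give

$$16J\Big(e(x_T)+\sum_{i\le M}P_i(\bar g_i,\eta_i^+)\Big)\le J\Phi_\mu(x^0,\eta^0)+J\mu Q+\int_0^TG+T\mu Q.$$

By (A.5) and (A.4), $\int_0^TG\le J\mu Q$. The right-hand side is therefore at most $33J\mu Q$.

It remains to pass from these averages to $x^+$. By (3.5) and (3.6),

$$\zeta_i:=K_ix^+-c_i-\bar g_i=\frac B{16J}\sum_{S\in\mathcal S_i}\theta_{iS}(T).$$

Using $\|\theta\|^2\le2\omega(\theta)$, (A.11), $B/J^2\le\mu/\Lambda^2$ and $h/\Lambda\le1/64$, we obtain

$$\sum_i\frac{Z_i\|\zeta_i\|^2}B\le\frac{Bh}{256J^2}\cdot260\Lambda Q\le\frac{\mu Q}{60}.$$

For a norm cell, $\eta_i^+\ge\eta_i^0/16\ge B/(16Z_i)$. The second expression for $H_i$ thus gives

$$P_i(\bar g_i+\zeta_i,\eta_i^+)\le2P_i(\bar g_i,\eta_i^+)+\frac{16Z_i\|\zeta_i\|^2}B.$$

Smoothness and $\|\nabla e\|^2\le2Le$ give

$$e(x^+)\le2e(x_T)+L\|x^+-x_T\|^2=2e(x_T)+\sum_{i>M}\frac{\|\zeta_i\|^2}B.$$

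Adding these estimates yields $\Phi_\mu(x^+,\eta^+)\le(33/8+16/60)\mu Q<8\mu Q$. □

The next lemma shows that the same estimates pay for the updates.

**Lemma A.6.** *The phase makes $O(h^{3/2}\Lambda QT)$ cell updates. After the cells and sets have been constructed, each update can be performed in $O(h\log(hQ))$ operations.*

**Proof.** By (A.8), between updates we have

$$\|a_i\|\le\cosh\|\theta_i(t')\|\le3\big(1+\omega(\theta_i(t))\big). \tag{A.12}$$

Also, $\sum_S\|y_Sk_{iS}\|\le\sqrt h\,(\|u_i\|+\|r_i\|)$. Each update triggered by (3.9) requires one of its clocks to advance by one. The total number of updates is therefore at most

$$QT+\int_0^T\sum_i\Big(9\big(1+\omega(\theta_i)\big)+4h^{3/2}\big(\|u_i\|+\|r_i\|\big)\Big).$$

Since $Z_i\ge1$ and $\|r_i\|\le1+\|r_i\|^2$, (A.11) bounds the terms involving $\omega$ and $r_i$ as required. With (A.12), it also gives $\sum_i\|a_i\|=O(\Lambda Q)$ at every time. It remains to show that

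$$\int_0^T\sum_i\|u_i\|=O(\Lambda QT). \tag{A.13}$$

For a norm cell, (A.6) and $G_i\ge-\mu$ imply

$$\|a_i-a_i^*\|^2\ge\|u_i-u_i^*\|^2+\frac{2G_i}{\alpha BZ_i}\ge\|u_i-u_i^*\|^2-2.$$

Hence

$$\|u_i\|\le\|a_i\|+2\|u_i^*\|+\sqrt h\,\|v_i^*\|+2.$$

By Lemma A.2, these quantities sum to $O(\Lambda Q)$.

For a pixel cell $i=M+j$, (3.6) shows that $u_i$ is $a_i$ minus its mean, plus the constant vector with entries $(g_i-g_i^0)/(B|\mathcal S_i|)$. Thus

$$\|u_i\|\le\|a_i\|+\sqrt{L/B}\,|\hat x_j-x_j^0|\le\|a_i\|+1+\frac LB|\hat x_j-x_j^0|^2.$$

By (A.5), (A.9), (A.10) and $G'\ge-\mu Q$, for every $k\le T$,

$$R_k+\alpha L\sum_{k'=1}^k\int_{k'-1}^{k'}\|\hat x-z_{k'}\|^2\le33J\mu Q\le66\alpha B\Lambda Q.$$

In particular, $L\|z_k-x^*\|^2\le132B\Lambda Q$. Decompose $\hat x-x^0$ as $(\hat x-z_k)+(z_k-x^*)+(x^*-x^0)$ and use (A.3). This gives $(L/B)\int_0^T\|\hat x-x^0\|^2=O(\Lambda QT)$, which proves (A.13).

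For the implementation, store for each $S$ the two coefficients of its linear equation (3.5). Also store $\int y_S$ and $\int|y_S|$, with the time at which they were last recorded. Both integrals are affine in time until an incident cell is updated. A cell recovers $\theta_i$ from the integrals of its at most $h$ sets and their values at its previous update. Its own integrals are accumulated at its updates.

The second condition in (3.9) specifies a target value of $\int|y_S|$ for each incident cell. Keep these targets in a heap belonging to $S$. A global heap holds the time at which each set will reach its lowest target, together with the deadlines from the first condition in (3.9). A cell update changes $O(h)$ stored numbers and $O(h)$ heap entries. □

**Proof of Theorem 3.1.** Initially $\eta_i=\|g_i^0\|+\mu$. Therefore

$$H_i(g_i^0,\eta_i)\le\|g_i^0\|-\langle p_i^*,g_i^0\rangle+\frac\mu2,\qquad\frac{\mu\|g_i^*\|}{\eta_i}\le\mu+\|g_i^*-g_i^0\|.$$

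By (A.1) and (3.2),

$$\Phi_\mu\le(1+\kappa)\Delta_0+\tfrac32\mu Q\le16\mu Q.$$

Since $\Phi_{\mu/2}\le\Phi_\mu$, Lemma A.5 preserves the inequalities $\Phi_\mu\le16\mu Q$ and $\eta_i\ge\mu$ when $\mu$ is halved. Thus (A.2) holds at the start of every phase, provided all applications of Lemma 3.1 succeed. At termination,

$$F(x)-F_*\le\Phi_\mu\le16\mu Q\le\Delta.$$

There are at most $\lceil\log_2(16\kappa\Delta_0/\Delta)\rceil=O(\ell)$ phases. Divide the failure probability $\delta$ equally among them.

In each phase the graph has at most $sQ$ edges, each of capacity at most $\kappa\max\{\lambda_{\max},\beta\}$. The pixel cells make its minimum cut at least $\beta\ge\sqrt{L\Delta/(16Q)}$. Hence $\log W=O(\ell)$, and $\gamma$, $h$ and $\Lambda$ are bounded by fixed powers of $\ell$.

A phase evaluates $T+1=O(\Lambda\sqrt\kappa)$ gradients. Lemmas 3.1 and A.6 bound its remaining work by $O(Q\sqrt\kappa\,\ell^c)$. Summing over the phases completes the proof. □
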